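\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Fp}{\mathbf{F_P}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\sw}[1]{\langle #1\rangle}
\newcommand{\init}{\mathit{init}}
\newcommand{\stay}{\mathit{stay}}
\newcommand{\nxt}{\mathit{next}}

\title{Asynchronous PROMPT-LTL Synthesis with Known Fairness Bounds:\\ The Decidable Architectures for External Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of finite-state asynchronous distributed systems from PROMPT-LTL specifications under bounded fair scheduling. Specifications are external: they mention only the inputs and outputs of the system, and they fix the widths of these variables. The problem is to decide whether there is an implementation for every fairness bound, where the implementation may depend on the bound.

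We determine all architectures for which this problem is decidable. They include pipelines and rings with private inputs at every process. For the decidable architectures, it suffices to check a single fairness bound, and response times are polynomial in the bound. For every other architecture the problem is undecidable already for LTL, even if there are just two isolated processes with outputs and no inputs. Knowledge of the bound is essential: without it, a pipeline of two processes is undecidable.
\end{abstract}

\section{Introduction}

PROMPT-LTL~\cite{KPV} extends Linear Temporal Logic (LTL) by an operator $\Fp$, which requires an event to occur within a fixed but unspecified time. Jacobs, Tentrup, and Zimmermann~\cite{JTZ,JTZ2} initiated the study of distributed synthesis for this logic. For synchronous systems they obtained a complete answer: as for LTL~\cite{FS}, realizability is decidable exactly in the architectures without an information fork.

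An asynchronous system can only be prompt if its scheduler is. They therefore proposed \emph{bounded fairness}: every process is activated at least once in every $k$ steps. In this setting they gave a semi-decision procedure. More seemed out of reach, since asynchronous synthesis is undecidable as soon as two processes have to be synthesized~\cite{SF}.

Their formulation makes two choices. First, the specification may refer to the scheduler and to the wires between the processes, so it can forbid the processes to wait or to communicate. Second, one implementation has to work for all $k$, so it cannot use timeouts. A designer is often in the opposite situation. The requirements concern the interface of the system, and a bound on the relative speeds of the components is available when the timeouts are set. We ask which architectures admit automatic synthesis in this situation.

\textbf{Our Contributions.}
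We answer this question for all architectures. Specifications are \emph{external} PROMPT-LTL formulas, which mention only inputs and outputs and determine their widths. Bounded fairness is the only prompt assumption. LTL assumptions can be included in the formula. The \emph{known-bound realizability problem} asks whether for every $k$ there is a finite-state implementation that is correct under fairness bound $k$.

We show that this problem is decidable if, and only if, the architecture is \emph{serializable} (Theorem~\ref{thm:main}). This property can be checked in polynomial time. Roughly, it has three parts. Some process can act as a clock for all processes with outputs. The information available to these processes is linearly ordered. Finally, all processes that learn of an input can agree on when it was read. The last part turns out to be a condition on \emph{undirected} connectivity. Serializability neither implies nor follows from the absence of information forks.

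In a serializable architecture, realizability under one bound that is exponential in the specification implies realizability under all bounds $k$, with response time $O(k^7)$ (Theorem~\ref{thm:dec}). In all other architectures, the problem is undecidable already for LTL (Theorem~\ref{thm:undec}). We also show that restricting to external specifications is not enough on its own. If one implementation has to work for all $k$, then a serializable pipeline of two processes is undecidable (Theorem~\ref{thm:unknown}).

\textbf{Related Work.}
External specifications go back to Pnueli and Rosner~\cite{PR}. For synchronous, uniformly well-connected architectures, Gastin, Sznajder, and Zeitoun~\cite{GSZ} characterized decidability by a linear order on information. The closest asynchronous result is due to Gastin and Sznajder~\cite{GS}. They prove decidability for strongly connected architectures that communicate by signals, for external specifications with certain closure properties. Their model has no time bounds. Assume-guarantee PROMPT-LTL synthesis for a single synchronous process is treated by Fijalkow et al.~\cite{FMMV}, and distributed LTL synthesis under message adversaries by Bollig et al.~\cite{Bollig}.

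Known and unknown bounds on relative speed, and the use of timeouts, are classical in distributed computing~\cite{DDS,DLS}. Our decision procedure uses the alternating color technique~\cite{KPV} and the coloring process of~\cite{JTZ}. Our lower bounds build on the chains of indistinguishable executions of~\cite{PR} and on the commutation of steps familiar from~\cite{FLP}.

\section{Prompt LTL}

Formulas of PROMPT-LTL are built from atomic propositions and their negations with $\wedge$, $\vee$, $\mathbf X$, $\mathbf U$, $\mathbf R$, and $\Fp$. They are evaluated on an $\omega$-word $w$ with respect to a bound $l$. The formula $\Fp\psi$ holds at a position if $\psi$ holds at most $l$ positions later, and the other operators have their usual meaning. We write $(w,l)\models\psi$ if $\psi$ holds at position $0$. LTL is the fragment without $\Fp$. Every first-order definable property of $\omega$-words is effectively expressible in LTL~\cite{GPSS}.

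\paragraph{The Alternating Color Technique.}
A \emph{coloring} of $w$ adds truth values for a fresh proposition $r$. Suppose that $r$ changes infinitely often. The coloring is \emph{$l$-spaced} if all maximal intervals with constant $r$ have length at least $l$, and \emph{$l$-bounded} if they have length at most $l$.

\begin{lemma}[\cite{KPV}]\label{lem:color}
For every PROMPT-LTL formula $\psi$ one can construct an LTL formula $c_r(\psi)$ of linear size, which implies that $r$ changes infinitely often, such that for all $w$ and $l\ge1$:
\begin{enumerate}
\item If $(w,l)\models\psi$, then every $l$-spaced coloring of $w$ satisfies $c_r(\psi)$.
\item If some $l$-bounded coloring of $w$ satisfies $c_r(\psi)$, then $(w,2l)\models\psi$.
\end{enumerate}
\end{lemma}

We also need the classical result on synchronous systems with hierarchical information. In such a system, the outputs of a process at position $j$ are a function of its inputs at the positions before $j$.

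\begin{lemma}[\cite{PR,KV,FS}]\label{lem:hier}
Consider synchronous processes that read only variables of the environment and whose sets of input variables are linearly ordered by inclusion. Given an $\omega$-regular language, it is decidable whether the processes have strategies under which all traces belong to the language. If so, finite-state strategies exist and can be computed.
\end{lemma}

\section{Asynchronous Distributed Synthesis with Known Bounds}

\paragraph{Distributed Systems.}
An \emph{architecture} $\arch$ consists of an environment, a set $P$ of $n$ processes, and finitely many variables. Each variable is written by the environment or by one process, and is read by some set of processes. The variables of the environment are the \emph{inputs}, and $X_p$ is the set of inputs read by $p$. Several processes may read the same input. A variable written by a process is a \emph{wire} if some process reads it, and an \emph{output} otherwise. We assume that there is at least one output.

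Wires are Boolean. Each input and each output is a vector of atomic propositions. An \emph{external specification} consists of the lengths of these vectors and a PROMPT-LTL formula $\psi$ over their propositions. Thus it mentions neither the wires nor the scheduler.

An \emph{implementation} gives each process a deterministic finite-state machine, whose state determines the values of the variables it writes. At every step $t=0,1,\dots$, the environment chooses the inputs and \emph{activates} a set of processes. An activated process reads the current values of its variables and moves to a new state, which takes effect at $t+1$. The other processes keep their states. The \emph{trace} of such an execution is its sequence of input and output values. An execution is \emph{$k$-fair} if every process is activated in every window of $k$ consecutive steps. These are the asynchronous semantics and the bounded fairness of~\cite{JTZ}.

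\paragraph{Distributed Realizability.}
A specification $\psi$ is \emph{realizable under bound $k$} if there are an implementation and an $l$ such that $(w,l)\models\psi$ for the trace $w$ of every $k$-fair execution. The \emph{known-bound realizability problem for $\arch$} asks whether a given external specification is realizable under every bound.

\paragraph{Serializable Architectures.}
Draw an edge $y\to z$ if the process $z$ reads a wire of the process $y$. Ancestors and descendants refer to this graph and include the process itself. An \emph{actuator} is a process with an output. The \emph{audience} $A(z)$ of a process $z$ is the set of actuators among its descendants. A \emph{sensor} is a process $s$ with $X_s\neq\emptyset$ and $A(s)\ne\emptyset$. A process may be both a sensor and an actuator. For a set $A$ of actuators, let
\[
K(A)=\{z\in P\mid A\subseteq A(z)\}
\]
be the set of their common ancestors. It is closed under predecessors.

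A \emph{root} is a common ancestor of all actuators. A process $z$ is \emph{linked} to a root $c$ if $z$ and $c$ are connected by a path within $K(A(z))$, where edges may be used in either direction. Every descendant of $c$, and hence every actuator, is linked to $c$.

A sensor $s$ \emph{covers} a sensor $s'$ if $s=s'$, or if $s'$ is not an actuator, $X_{s'}\subseteq X_s$, and $A(s')\subseteq A(s)$. This relation is transitive. Actuators are special because they can read an input and change an output in one step.

The architecture is \emph{serializable} if there are a root $c$ and a set $S$ of sensors such that
\begin{enumerate}
\item every sensor is covered by a member of $S$,
\item the audiences of the members of $S$ are linearly ordered by inclusion, and
\item every member of $S$ is linked to $c$.
\end{enumerate}

\begin{theorem}\label{thm:main}
The known-bound realizability problem for external PROMPT-LTL specifications is decidable for $\arch$ if, and only if, $\arch$ is serializable.
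\end{theorem}

\begin{example}
If of any two processes one is an ancestor of the other, then the architecture is serializable. This includes all pipelines and rings, with arbitrary inputs and outputs at every process, although private inputs create information forks in the sense of~\cite{FS}. Every architecture with a single actuator is serializable as well.

Two isolated actuators without inputs have no information fork. They are not serializable, because there is no root.

Finally, let two sensors $s,s'$ without outputs read disjoint inputs, and let the only edges lead from each of them to each of two actuators $p,q$ without inputs. The actuators read the same wires. Still, the architecture is not serializable, since $K(\{p,q\})=\{s,s'\}$ is disconnected. It becomes serializable if we add an input-free process with edges to $s$ and $s'$, or one with edges from $s,s'$ and to $p,q$.
\end{example}

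Call a sensor \emph{essential} if every sensor that covers it has the same audience. The following characterization can be checked in polynomial time.

\begin{lemma}\label{lem:obstr}
An architecture is not serializable if, and only if, one of the following holds.
\begin{itemize}
\item[(O1)] There is no root.
\item[(O2)] There is a root, and two essential sensors have incomparable audiences.
\item[(O3)] There is a root, the audiences of the essential sensors are linearly ordered, and for every root $c$ some essential sensor $s_c$ is not covered by any sensor linked to $c$.
\end{itemize}
\end{lemma}
\begin{proof}
If $c$ and $S$ witness serializability, then every essential sensor is covered by a member of $S$, which has the same audience. This excludes all three conditions. Conversely, if none of them holds, then for some root $c$ every essential sensor has a cover linked to $c$. Let $S$ consist of these covers. Their audiences are linearly ordered. Every sensor is covered by an essential one, namely by a cover with maximal audience, and hence by a member of $S$.
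\end{proof}

\section{Decidable Architectures}

We show that the processes of a serializable architecture can act in turns, and that they lose nothing by doing so. In this section $k\ge2$, and asymptotic bounds in $k$ treat the architecture and the specification as fixed.

\subsection{Taking Turns}

The protocols below use only the wires and leave the outputs free. The first one provides reliable communication without acknowledgments.

\begin{lemma}\label{lem:broadcast}
For every $b\ge1$ there are a number $T=O(bk^4)$ and a finite-state protocol with the following property in all $k$-fair executions. A process may broadcast a $b$-bit message at any activation, provided that its broadcasts are at least $T$ steps apart. A message broadcast at step $t$ is received by all descendants before step $t+T$.
\end{lemma}
\begin{proof}
A process writes the same value on all its wires. To send a bit, it holds this value for $k$ activations (bit $0$) or for $k^3+k$ activations (bit $1$), and then flips it. A value held for $h$ activations is present for at least $h$ and at most $hk$ steps. So a reader sees it between $1$ and $k^2$ times in the first case, and more than $k^2$ times in the second. Hence every bit is decoded correctly, and takes $O(k^4)$ steps.

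Each process repeatedly sends a table of fixed length $O(b)$. For each ancestor $y$, the table holds the latest known message of $y$ and a bit that alternates from one message to the next. Every other descendant of $y$ copies this entry from a fixed predecessor on a shortest path from $y$. A new entry crosses an edge in $O(bk^4)$ steps and has to cross fewer than $n$ edges. Choose $T$ larger than the total delay. Then each message arrives everywhere before the next one is issued.
\end{proof}

The remaining difficulty is that a sensor need not be a descendant of the root, so it cannot be told when to read its inputs. Instead it reads them all the time, and its audience selects one of the readings afterwards. Linkage ensures that all members of the audience select the same one.

\begin{lemma}\label{lem:turns}
Let $c$ be a root, and let $z_0,\dots,z_{m-1}$ be distinct processes linked to $c$ that include all actuators. Put $z_j=z_{j\bmod m}$. There is a finite-state protocol such that every $k$-fair execution has steps $t_0<t_1<\cdots$, called \emph{turns}, with the following properties. Here $t_{-1}=-1$, and the \emph{sample} of turn $j$ is the value of $X_{z_j}$ at step $t_j$.
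\begin{itemize}
\item[(a)] The process $z_j$ is activated at $t_j$, and $t_j-t_{j-1}=O(k^7)$. An actuator recognizes its turns when they occur.
\item[(b)] By its turn $t_j$, an actuator $p$ has obtained the samples of all turns $i\le j$ with $p\in A(z_i)$.
\item[(c)] At each of its turns except the first, an actuator $p$ knows, for every sensor $s$ with $p\in A(s)$, the value of $X_s$ at some step since the previous turn of $p$.
\end{itemize}
\end{lemma}
\begin{proof}
We first use unbounded numbers in messages, and assume that broadcasts take fewer than $T$ steps.

A process $z$ \emph{ticks} at every $T$-th activation. Let $\tau_z(i)$ be the step of its $i$-th tick, with $\tau_z(0)=-1$. Consecutive ticks are between $T$ and $kT$ steps apart. At each tick, $z$ broadcasts a \emph{report}. It contains the number of the tick, the current value of $X_z$, and for each predecessor $y$ the number of the last report received from $y$ (zero if there is none).

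Let $y$ and $z$ be joined by an edge. We translate tick $i$ of $z$ into a tick of $y$. If $y\to z$, take the tick of $y$ named in the $i$-th report of $z$. Otherwise $z\to y$, and we take the first tick of $y$ whose report names a tick of $z$ with number at least $i$. In both cases, the two ticks are at most $(k+1)T\le2kT$ steps apart, and the translation is determined by the reports of $y$ and $z$.

Put $E=2knT$ and $W=6kn$. Let $\theta_j$ be the step of tick $(j+1)W$ of $c$. Then $3E-1\le\theta_0<3kE$ and $3E\le\theta_{j+1}-\theta_j\le3kE$. We define $t_j$ as follows.
\begin{itemize}
\item If $z_j$ is an actuator, then $t_j$ is its first tick at which it has report $(j+1)W$ of $c$. It flags the report that it issues at this tick.
\item Otherwise, fix a simple undirected path from $c$ to $z_j$ within $K(A(z_j))$. Translate tick $(j+1)W$ of $c$ along this path, and let $t_j$ be the step of the resulting tick of $z_j$.
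\end{itemize}
In both cases $|t_j-\theta_j|\le E$. Hence
\[
E\le t_{j}-t_{j-1}\le(3k+2)E .
\]

The sample of turn $j$ is determined by reports of processes in $K(A(z_j))$ that are issued between the steps $\theta_j-2E$ and $\theta_j+E$. Every member of $A(z_j)$ is a descendant of these processes. So it has received these reports before step $\theta_j+2E\le t_{j+1}$. An actuator reads the sample of its own turn directly. This proves (b). For (c), the latest report that $p$ has received from $s$ is less than $(k+1)T\le E$ steps old, so it was issued after the previous turn of $p$.

It remains to bound the memory. An actuator evaluates a turn as soon as the required reports have arrived. They are then at most $4E=8knT$ steps old. So it suffices to keep the last $O(k)$ reports of each ancestor, and tick numbers that are compared with each other differ by $O(k)$. We can therefore send and store tick numbers modulo a multiple of $W$ that is $O(k)$ and independent of $T$. Reports then have $O(\log k)$ bits, and Lemma~\ref{lem:broadcast} provides $T=O(k^4\log k)$. Thus $(3k+2)E=O(k^7)$, which proves (a).
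\end{proof}

\subsection{Reduction to Synchronous Synthesis}

\begin{theorem}\label{thm:dec}
Let $\arch$ be serializable. From an external specification $\psi$ one can compute a bound $k_0=n\cdot2^{O(|\psi|)}$ such that the following are equivalent, and one can decide whether they hold.
\begin{enumerate}
\item $\psi$ is realizable under bound $k_0$.
\item $\psi$ is realizable under every bound $k$.
\item $\psi$ is realizable under every bound $k$ with $l=O(k^7)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c$ and $S$ witness serializability. Let $z_0,\dots,z_{m-1}$ list the processes that are actuators or belong to $S$, and put $z_j=z_{j\bmod m}$.

A \emph{play} is a sequence $(a_j,o_j,r_j)_{j\ge0}$, where $a_j$ is a value of $X_{z_j}$, $o_j$ is a value of all outputs, and $r_j$ is a color. An \emph{expansion} of the play is a colored trace with positions $-1=t_{-1}<t_0<t_1<\cdots$ such that
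\begin{itemize}
\item at all positions in $(t_{j-1},t_j]$, the outputs are $o_j$ and the color is $r_j$, and
\item at position $t_j$, the value of $X_{z_j}$ is $a_j$.
\end{itemize}
All other input values are arbitrary. The numbers $t_j-t_{j-1}$ are the \emph{gaps}. A play is \emph{good} if all its expansions satisfy $c_r(\psi)$ and, for all $j$, the values $o_j$ and $o_{j+1}$ differ only in outputs of $z_j$.

Let $\mathcal N$ be a B\"uchi automaton for $\neg c_r(\psi)$ with $\beta=2^{O(|\psi|)}$ states. A B\"uchi automaton reading a play can guess the states of $\mathcal N$ at the ends of the intervals $(t_{j-1},t_j]$, and whether an accepting state is visited in between. So the good plays form an effectively $\omega$-regular language. Moreover, suppose $\mathcal N$ accepts an expansion. By removing loops of the run, we can shorten each open interval $(t_{j-1},t_j)$ to at most $2\beta$ positions, keeping a visit to an accepting state if there is one. The result is an accepted expansion of the same play. Hence, in the definition of a good play, it suffices to consider expansions with gaps at most $2\beta+1$. Put $k_0=m(2\beta+1)$.

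Consider the following synchronous system. The environment has a variable $y_s$ for each $s\in S$, ranging over the values of $X_s$. An actuator $p$ reads the $y_s$ with $p\in A(s)$ and writes its outputs. One further process reads nothing and writes the color. A trace defines a play: $a_j$ is the value of $y_{z_j}$ at position $j$ if $z_j\in S$, and otherwise $X_{z_j}$ is empty. Let $(*)$ be the statement that these processes have strategies under which all plays are good. The audiences of the members of $S$ are linearly ordered, and therefore so are the sets of variables read by the processes. By Lemma~\ref{lem:hier}, $(*)$ is decidable. Since $3\Rightarrow2\Rightarrow1$, it remains to show $1\Rightarrow(*)\Rightarrow3$.

Assume that an implementation realizes $\psi$ under bound $k_0$ with some $l\ge1$. Attach every sensor outside $S$ to a member of $S$ that covers it. Attach all other unlisted processes to $z_0$. No attached process is an actuator. Given steps $t_0<t_1<\cdots$, activate $z_j$ and the processes attached to it at $t_j$, and activate nobody at other steps.

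Let $p$ be an actuator, and let $s'$ be a sensor among its ancestors. Then $s'$ is activated together with some $s\in S$ that covers it. It reads a part of the sample of $s$, and $p\in A(s')\subseteq A(s)$. Hence the outputs of $p$ after step $t_j$ are determined by $j$ and the samples $a_i$ with $i\le j$, $z_i\in S$, and $p\in A(z_i)$. This defines a synchronous strategy for $p$. Let the color change every $l$ positions. An expansion of a resulting play with gaps at most $2\beta+1$ is an $l$-spaced coloring of the trace of a $k_0$-fair execution. It satisfies $c_r(\psi)$ by Lemma~\ref{lem:color}. So $(*)$ holds.

Now assume $(*)$, and take finite-state strategies. The sequence of colors is ultimately periodic and changes infinitely often. So it is $\lambda$-bounded for some $\lambda$. Given $k$, run the protocol of Lemma~\ref{lem:turns}. By (b), each actuator can simulate its synchronous strategy and update its outputs at its turns. It uses a fixed default value for $y_s$ at the positions $j$ with $z_j\ne s$. By (a), the trace of every $k$-fair execution, suitably colored, is an expansion of a good play with gaps at most some $g=O(k^7)$. This coloring is $\lambda g$-bounded. By Lemma~\ref{lem:color}, the trace satisfies $\psi$ with $l=2\lambda g$.
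\end{proof}

The proof constructs the implementations. Also, the implication $1\Rightarrow(*)$ does not use finiteness of the state spaces. So infinite memory does not help in serializable architectures.

\section{Undecidable Architectures}

The next theorem, together with Theorem~\ref{thm:dec}, yields Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:undec}
If $\arch$ is not serializable, then known-bound realizability for $\arch$ is undecidable, already for external LTL specifications.
\end{theorem}

We use the halting problem in the following form. An alphabet $\Gamma$ contains a blank and a halting symbol. A map $\Phi\colon\Gamma^\omega\to\Gamma^\omega$ computes each letter from the old letter at that position and its neighbors. It preserves a blank whose neighbors are blank, and it never erases the halting symbol. A word is \emph{halting} if it contains the halting symbol. A word $C$ is \emph{mortal} if some $\Phi^j(C)$ is halting. Note that $C$ is mortal if, and only if, $\Phi(C)$ is. By the usual encoding of Turing machines, it is undecidable, given $\Phi$ and an eventually blank word $C_0$, whether $C_0$ is mortal.

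For each case of Lemma~\ref{lem:obstr}, we construct an LTL specification that is realizable under every bound if $C_0$ is mortal, and not realizable under bound $4n$ otherwise.

Each actuator uses one output, which consists of a symbol and a toggle bit. It \emph{emits} a symbol at step $t$ if the toggle bit differs at $t$ and $t+1$ and the symbol is shown at $t+1$. A set of actuators is in \emph{lockstep} if its members emit infinitely often, at pairwise distinct steps, and in a fixed cyclic order. Their emissions then form \emph{rounds} $0,1,\dots$, with one emission per member.

We repeatedly use the following observation. The sequence of symbols emitted by an actuator is determined by the order of the activations of its ancestors and the input values they read. If the steps of these activations are also fixed, then so are the steps of the emissions.

\subsection{Architectures with a Root}

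In cases (O2) and (O3), the actuators can tell approximately, but not exactly, in which round an input changes. The specification turns their possible disagreements into computation steps.

\paragraph{The Specification.}
Every input $x$ has one bit $x^s$ for each sensor $s$. The \emph{parity of $s$} at a step is $\bigoplus_{x\in X_s}x^s$. A sensor that is not an actuator is \emph{on} at step $t$ if its parity at $t$ is $1$. A sensor that is an actuator is \emph{on} at step $t$ if it has emitted at some step $t'\le t$ and its parity was $1$ at the last such step.

A symbol of an actuator $p$ consists of a mark bit and, for each sensor $s$ with $p\in A(s)$, a letter from $\Gamma\cup\{\bot\}$. The sequence of these letters is the \emph{track} $(s,p)$. We require the following.
\begin{itemize}
\item[(R1)] All actuators are in lockstep and agree on which rounds are marked. Round $0$ and infinitely many others are marked, and marked rounds are more than $4$ apart.
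\item[(R2)] Each track is $\bot^\omega$ or of the form $\bot^iC$ with $C\in\Gamma^\omega$. In the second case, $i$ is its \emph{onset} and $C$ its \emph{content}.
\item[(R3)] If $p$ emits a letter of $\Gamma$ on track $(s,p)$ at step $t$, then $s$ is on at some step $t'\le t$. If $s$ is on at all steps from one emission of $p$ to the next, then the latter has a letter of $\Gamma$ on this track.
\item[(R4)] Let $a<b$ be consecutive marked rounds, and let a track have onset $i\in[a,b)$ and content $C$. If $i-a\le4$, then $C=\Phi^{i-a}(C_0)$. If $b-i\le4$, then $C$ is halting. If another track has onset $i'\in[a,b)$ with $0\le i'-i\le4$, then its content is $\Phi^{i'-i}(C)$.
\end{itemize}
The conjunction is first-order definable. In particular, since $\Phi$ is local, the comparisons in (R4) only involve letters that are a bounded number of rounds apart.

Suppose $\Phi^h(C_0)$ is halting. Given $k$, apply Lemma~\ref{lem:turns} to the list of all actuators. They emit at each of their turns and mark the rounds divisible by $h+5$. An actuator $p$ starts track $(s,p)$ as soon as it learns of a value of $X_s$ for which the parity of $s$ is $1$. For this it uses (b) if $s$ is an actuator, and (c) otherwise. A track started in round $i$ gets the content $\Phi^{i\bmod(h+5)}(C_0)$. These are finitely many eventually blank words. So the implementation is finite-state, and it satisfies (R1)--(R4).

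\paragraph{Test Schedules.}
For the converse, assume that $C_0$ is not mortal and that some implementation is correct under bound $4n$. We derive a contradiction.

There is a $\mu$ such that, in every $4n$-fair execution, every actuator makes a marked emission in every window of $\mu$ steps. Otherwise, a long window without such an emission contains two steps at which each process has the same state and the same time since its last activation. Repeating the part in between gives a $4n$-fair execution that violates (R1). In particular, consecutive marked rounds are at most $\mu$ apart.

A \emph{test schedule} is a $4n$-fair word in $P^\omega$, activating one process per step, into which a \emph{switch} $\sw s$ has been inserted for one or two sensors $s$. If there are two switches, then at most one letter separates them. A process $z$ \emph{detects} $s$ if $z=s$, or if $s$ is not an actuator and $X_s\subseteq X_z$. At a step that activates $z$, all input bits are $0$, with the following exceptions for each earlier switch $\sw s$.
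\begin{itemize}
\item If $z$ detects $s$, then $x^s=1$ for one fixed $x\in X_s$.
\item If $z$ does not detect $s$ and $s$ is not an actuator, then $x^s=1$ for one $x\in X_s\setminus X_z$.
\end{itemize}
Thus a switch $\sw s$ affects the input values read by $z$ only if $z$ detects $s$. A sensor is off before its switch. It is on from the switch onwards or, if it is an actuator, from its first emission after the switch.

The \emph{rank} of a test schedule is the number $N$ of rounds completed before the first switch. Round $N+2$ begins after both switches, so the switched sensors are on from the end of this round. By (R3), all their tracks have onsets in $[N,N+4]$.

Two test schedules are \emph{adjacent} if they switch the same sensors and some actuator in the audience of a switched sensor emits the same sequence in both.

\begin{lemma}\label{lem:rank}
If two test schedules are connected by a chain of adjacent ones, then their ranks differ by at most $2\mu+4$.
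\end{lemma}
\begin{proof}
By (R1), the same rounds are marked throughout the chain. For each adjacent pair, choose a track of a switched sensor that is the same in both. Add one track of a switched sensor from each end of the chain. This gives a sequence of tracks in which any two consecutive ones occur in a common execution, so their onsets differ by at most $4$.

Suppose the ranks differ by more than $2\mu+4$. After reversing the sequence if necessary, there are consecutive marked rounds $a<b$ such that the first onset is below $a$ and the last is at least $b$. Since $b-a>4$, some nonempty contiguous part of the sequence has all onsets in $[a,b)$, begins within $4$ of $a$, and ends within $4$ of $b$. By (R4), its first content is not mortal, its last content is halting, and of two consecutive contents either both or neither are mortal. This is impossible.
\end{proof}

\paragraph{Case (O2).}
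Let $s,s'$ be essential sensors with incomparable audiences, and let $G=A(s)\cup A(s')$. No process that detects $s$ is an ancestor of all of $G$, since it would cover $s$ and have a larger audience. The same holds for $s'$.

Let $\pi$ list every process once. Insert $\sw s$ and $\sw{s'}$ at the beginning of $\pi^\omega$, and move them to the right alternately, one letter at a time. A move changes the input values read by at most one process, which detects $s$ or $s'$. So some member of $G$ emits the same sequence before and after the move. We obtain a chain of adjacent test schedules with unbounded ranks, contradicting Lemma~\ref{lem:rank}.

\paragraph{Case (O3).}
For a root $c$, let $\kappa_c$ be the connected component of $c$ in the undirected graph induced on $K(A(s_c))$. It is closed under predecessors. No member of $\kappa_c$ detects $s_c$. Indeed, such a member would cover $s_c$, so it would have the audience $A(s_c)$ and be linked to $c$.

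The sets $K(A(s_c))$ are linearly ordered by inclusion, so any two of the $\kappa_c$ are disjoint or nested. Partition $P$ into \emph{groups}: the maximal sets $\kappa_c$, and singletons for the remaining processes, none of which is a root. Let $\pi$ list the processes group by group.

For a finite schedule $u$, let $N(u)$ be the number of rounds completed on $u$ when all inputs are $0$. Fix $H\ge1$. Obtain $u_i$ from $\pi^{2H}$ by deleting the first $i$ groups from the copies $2,4,\dots,2H$ of $\pi$. So $u_0=\pi^{2H}$, and the last $u_i$ is $\pi^H$. We claim that
\begin{equation}\label{eq:hybrid}
|N(u_{i-1})-N(u_i)|\le2\mu+4 .
\end{equation}
This implies $N(\pi^{2H})-N(\pi^H)\le n(2\mu+4)$ for all $H$. That is a contradiction, since every actuator emits at least once in every $\mu$ steps.

If the $i$-th group is one of the remaining singletons, then some actuator is not a descendant of it. This actuator emits equally often on $u_{i-1}$ and on $u_i$. By lockstep, the two numbers in (\ref{eq:hybrid}) differ by at most $1$.

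Otherwise, the group is some $\kappa=\kappa_c$. Put $s=s_c$ and consider the test schedules
\[
u_{i-1}\,\sw s\,u_i\,\pi^\omega\qquad\text{and}\qquad u_i\,\sw s\,u_{i-1}\,\pi^\omega ,
\]
whose ranks are $N(u_{i-1})$ and $N(u_i)$. They differ only in the copies of $\pi$ in which $\kappa$ is present. Writing $1$ for present and $0$ for absent, the two patterns are $1^{2H}(10)^H1^\omega$ and $(10)^H1^\omega$.

Transform the first pattern into the second by moving the zeros to the left, one position at a time, beginning with the leftmost zero. No two zeros ever become neighbors. Each move postpones one pass through $\kappa$ to the next copy of $\pi$. It can be carried out by swapping a letter $z\in\kappa$ with a neighboring letter $y\notin\kappa$, finitely many times. Consecutive activations of a process always stay within three consecutive copies of $\pi$, so all intermediate words are test schedules.

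Every swap leads to an adjacent schedule. If $y$ is the switch, then no process notices, because $z$ does not detect $s$. If $y$ is a process, then $y\not\to z$, as $\kappa$ is closed under predecessors. If also $z\not\to y$, the two steps commute. If $z\to y$, then $y\notin K(A(s))$, since otherwise $y$ would belong to $\kappa$. So some actuator in $A(s)$ is not a descendant of $y$, and its sequence is unchanged. Now Lemma~\ref{lem:rank} yields (\ref{eq:hybrid}). This settles case (O3).

\subsection{Architectures without a Root}

In case (O1), take a minimal set of actuators without a common ancestor. It has at least two members. Write it as $G\cup\{q\}$ with $q\notin G$, and fix $p\in G$. By minimality, $G$ has a common ancestor $c$, and $q$ is not a descendant of $c$. Let $Z$ be the set of ancestors of $q$. No member of $Z$ is an ancestor of all of $G$.

We want the scheduler to interleave the emissions of $p$ and $q$ so that the specification can compare them. But the processes know $k$, and they could avoid all comparisons by working at very different speeds. We therefore require \emph{them} to produce the interleaving whenever they happen to start together. They can do so for a limited time, by slowing down exponentially.

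\paragraph{The Specification.}
The inputs play no role. A \emph{block} consists of a start symbol from $\{\init,\stay,\nxt\}$, a word over $\Gamma$, and an end symbol. Its \emph{content} is this word followed by infinitely many blanks. In a sequence of blocks, every $\init$ begins a new \emph{cycle}, and every $\init$ or $\nxt$ begins a new \emph{phase}. The phases of a cycle are numbered from $0$. We require the following.
\begin{itemize}
\item[(S1)] The members of $G$ are in lockstep and emit the same sequence. In it, any two proper symbols are separated by at least $4|Z|$ padding symbols. Padding is disregarded below.
\item[(S2)] Both $p$ and $q$ emit a sequence of blocks that consists of infinitely many cycles. Every phase of $q$ has exactly two blocks. All blocks in phase $0$ of a cycle have content $C_0$, and the last block of a cycle has halting content.
\item[(S3)] Strictly between two consecutive start symbols of $q$, process $p$ emits at least two start symbols. Strictly between the beginnings of two consecutive phases of $p$, process $q$ emits $\init$ at least four times.
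\item[(S4)] A block $V$ of $q$ \emph{meets} a block $U$ of $p$ if, at the step where $V$ starts, the latest symbol emitted by $p$ is the start symbol of $U$. In this case, $U$ and $V$ have the same length, and their remaining symbols are emitted alternately, beginning with $p$.
\item[(S5)] Let consecutive blocks $V,V'$ of one cycle of $q$ meet blocks $U,U'$ of one cycle of $p$. Let $\alpha$ be the number of phase changes from $U$ to $U'$, and $\gamma$ the number from $V$ to $V'$. If $\alpha$, $d$, and $d+\alpha-\gamma$ all lie in $\{0,1\}$, then the contents satisfy
\[
U=\Phi^d(V)\quad\Longrightarrow\quad U'=\Phi^{d+\alpha-\gamma}(V').
\]
\end{itemize}
By (S4), corresponding letters of blocks that meet are emitted next to each other. So the conjunction is first-order definable.

\paragraph{From Halting to Realizability.}
Suppose $\Phi^h(C_0)$ is halting, and let $C_0,\dots,\Phi^h(C_0)$ be blank after the first $e$ letters. Both $p$ and $q$ emit cycles with phases $0,\dots,h$. The blocks of phase $i$ hold the first $e$ letters of $\Phi^i(C_0)$. This gives (S2) and (S5).

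Given $k$, apply Lemma~\ref{lem:turns} to the descendants of $c$, among which $c$ is a root. The members of $G$ emit at each of their turns, using padding in order to wait. Process $q$ runs on its own. Call a round a \emph{unit} of $p$, and an activation a \emph{unit} of $q$. There is a $\Lambda$ such that every unit takes between $1$ and $\Lambda$ steps. Choose $B>\max(3\Lambda,4|Z|)$.

For $1\le j\le e+1$, process $p$ emits the $j$-th symbol after the start symbol $B^{2j-1}$ units after the start of the block. Process $q$ does so after $B^{2j}$ units. Suppose two blocks meet, and the block of $p$ starts at step $t$. Then the block of $q$ starts in $[t,t+\Lambda B)$. So the $j$-th symbols of $p$ and of $q$ are emitted in
\[
[\,t+B^{2j-1},\ t+\Lambda B^{2j-1}\,]\qquad\text{and}\qquad[\,t+B^{2j},\ t+2\Lambda B^{2j}\,],
\]
respectively. These intervals are disjoint and alternate, which gives (S4). Finally, $p$ starts a block every $B^{2e+2}$ units, and $q$ every $B^{2e+3}$ units. This gives (S1) and the first part of (S3). The second part holds if the phases of $p$ have a sufficiently large, fixed number of blocks. The implementation is finite-state.

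\paragraph{From Realizability to Halting.}
Suppose an implementation is correct under bound $2$, which is implied by correctness under bound $4n$. Keep the inputs constant. In the \emph{reference execution}, all processes are activated at all steps. In a \emph{variant}, the processes outside $Z$ are activated at all steps, and those in $Z$ are activated simultaneously according to some $2$-fair schedule.

We can pass from the reference execution to a variant by changing the schedule of one member of $Z$ at a time. All intermediate executions are $2$-fair, and each change leaves the emissions of some member of $G$ untouched. By (S1), process $p$ therefore emits the same sequence in every variant. Moreover, the number of its emissions up to any given step, padding included, differs from that in the reference execution by at most $2|Z|$.

Define the \emph{anchor} of a block of $p$ as the step of the reference execution at which $p$ emits the $2|Z|$-th padding symbol after the start symbol. Then, in every variant, this start symbol is the latest proper symbol of $p$ at the anchor. So a block of $q$ that starts at the anchor meets this block.

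The set $Z$ is closed under predecessors. Hence its behavior, measured in its own activations, is the same in all variants, and it is ultimately periodic. Among the cycles of $q$ in the periodic part, fix one of least duration $L$. Let $V,V'$ be consecutive blocks of this cycle, whose starts are $D\le L$ activations apart.

The $u$-th activation of $Z$ can be placed at any step in $[u-1,2u-1]$, and the fixed cycle recurs periodically. So for every sufficiently large $t$ and every $t'\in[t+D,t+2D]$, there is a variant in which an occurrence of $V,V'$ starts at the steps $t,t'$. This has two consequences for all sufficiently late steps.
\begin{itemize}
\item[(i)] Every interval $[t,t+D]$ contains an anchor. To see this, take $t'=t+D$. By (S3), $p$ emits two start symbols in between, and the anchor of the first lies between these two emissions.
\item[(ii)] If the anchor of $U'$ is between $D$ and $2D$ steps after that of $U$, then $V,V'$ meet $U,U'$ in some variant. So (S5) applies to these blocks if $U$ and $U'$ lie in one cycle.
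\end{itemize}
Furthermore, by (S3) and the choice of $L$, every late phase of $p$ lasts more than $3L$ steps in the reference execution. The anchors of its blocks are exactly the anchors within this period.

Fix a sufficiently late cycle of $p$. We show by induction that, if both fixed cycles have a phase $i$, then all blocks of these two phases have content $\Phi^i(C_0)$. For $i=0$ this is (S2). For the induction step, let $V_1,V_2$ be the blocks of phase $i$ of $q$, and $V_3,V_4$ those of phase $i+1$.

Go through the blocks $U'$ of phase $i+1$ of $p$ in order, and let $D$ be the distance between the starts of $V_1$ and $V_2$. By (i), some block $U$ has its anchor between $D$ and $2D$ steps before that of $U'$. It belongs to phase $i$ or is an earlier block of phase $i+1$. In the first case $U=V_1$ and $\alpha=1$. In the second case $U=\Phi(V_1)$ and $\alpha=0$. Either way, (ii) and (S5) give $U'=\Phi(V_2)=\Phi^{i+1}(C_0)$.

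Next, let $D$ be the distance between the starts of $V_2$ and $V_3$. Phase $i+1$ of $p$ lasts more than $3D$ steps. By (i), it contains blocks $U,U'$ whose anchors are between $D$ and $2D$ steps apart. We have $U=\Phi(V_2)$, $\alpha=0$, and $\gamma=1$. So $V_3=U'=\Phi^{i+1}(C_0)$. The same argument for $V_3,V_4$, with $d=\alpha=\gamma=0$, gives $V_4=\Phi^{i+1}(C_0)$.

The induction reaches the last phase of one of the two cycles. By (S2), $C_0$ is mortal. This settles case (O1) and completes the proof of Theorem~\ref{thm:undec}.\qed

\subsection{Unknown Bounds}

Finally, we return to the quantifier order of~\cite{JTZ}. Let $\arch_0$ consist of two actuators $p$ and $q$, one input read by $p$, and one wire from $p$ to $q$. This architecture is serializable.

\begin{theorem}\label{thm:unknown}
It is undecidable whether a given external LTL specification has a single finite-state implementation in $\arch_0$ that is correct under all bounds.
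\end{theorem}
\begin{proof}
Let the morphisms $g,h$ be an instance of Post's correspondence problem, with disjoint alphabets of indices and letters. The input is Boolean. The specification has three parts, all first-order definable.
\begin{enumerate}
\item Process $p$ emits an infinite sequence of blocks $\#\,i_1\,g(i_1)\cdots i_j\,g(i_j)\,\$$ with $j\ge1$. Process $q$ does the same with $h$.
\item Every symbol of $q$ carries an extra bit, which the other parts ignore. If the input is constantly $a$, then almost all these bits are $a$.
\item Take a block of $p$ and a block of $q$, and disregard either all indices or all letters. If an initial part of the remaining emissions alternates between $p$ and $q$, beginning with $p$, then each symbol of $q$ in it equals the preceding symbol of $p$.
\end{enumerate}
If the instance has a solution, both processes repeat the corresponding block. In addition, $p$ copies the input to the wire, and $q$ copies the wire to its extra bit. This is correct under all bounds.

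Conversely, take an implementation that is correct under all bounds. If the input is constantly $a$, then the wire is ultimately periodic in the activations of $p$. Let $Y_a$ be the set of values that it takes infinitely often. Suppose $y\in Y_0\cap Y_1$. For either input, activate $p$ always, and activate $q$ exactly when the wire has value $y$. Both executions are $k$-fair for some $k$, and $q$ emits the same sequence in both. This contradicts part~2. Since the wire is Boolean, $Y_0$ is a singleton.

Now keep the input at $0$, and run $p$ alone until the wire has taken its final value. From then on, each process emits a sequence that is independent of the schedule. Choose one of the subsequent blocks of each process. Any interleaving of the two blocks can be produced by a finite schedule, and every finite schedule extends to one that is $k$-fair for some $k$. By part~3, the two blocks have the same indices and the same letters. So they form a solution.
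\end{proof}

\section{Conclusion}

For external specifications that determine the widths of their variables, and for finite-state implementations that may depend on the fairness bound, asynchronous PROMPT-LTL synthesis is decidable exactly in the serializable architectures. The same architectures are decidable for LTL. So the finding of Jacobs, Tentrup, and Zimmermann that promptness does not move the decidability border extends to this asynchronous setting. The border itself is different from the synchronous one, because it also depends on which processes can relate their clocks.

Several questions remain open. We have not classified the architectures for unknown bounds, or for inputs and outputs of fixed width. We have also not treated prompt assumptions other than bounded fairness, and we have not tried to optimize the exponent in the response time $O(k^7)$.

\begin{thebibliography}{99}
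\bibitem{Bollig} B.~Bollig, P.~Bouyer-Decitre, M.~F\"ugger, D.~Ghosh, T.~Nowak, and N.~Sznajder (2026): \emph{Distributed LTL Synthesis under Arbitrary Message Adversaries}. arXiv:2611.04561.
\bibitem{DDS} D.~Dolev, C.~Dwork, and L.~Stockmeyer (1987): \emph{On the minimal synchronism needed for distributed consensus}. J.~ACM 34(1), pp.~77--97.
\bibitem{DLS} C.~Dwork, N.~Lynch, and L.~Stockmeyer (1988): \emph{Consensus in the presence of partial synchrony}. J.~ACM 35(2), pp.~288--323.
\bibitem{FMMV} N.~Fijalkow, B.~Maubert, A.~Murano, and M.~Y.~Vardi (2020): \emph{Assume-Guarantee Synthesis for Prompt Linear Temporal Logic}. IJCAI 2020, pp.~117--123.
\bibitem{FS} B.~Finkbeiner and S.~Schewe (2005): \emph{Uniform Distributed Synthesis}. LICS 2005, pp.~321--330.
\bibitem{FLP} M.~J.~Fischer, N.~A.~Lynch, and M.~S.~Paterson (1985): \emph{Impossibility of distributed consensus with one faulty process}. J.~ACM 32(2), pp.~374--382.
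\bibitem{GPSS} D.~Gabbay, A.~Pnueli, S.~Shelah, and J.~Stavi (1980): \emph{On the temporal analysis of fairness}. POPL 1980, pp.~163--173.
\bibitem{GS} P.~Gastin and N.~Sznajder (2013): \emph{Fair Synthesis for Asynchronous Distributed Systems}. ACM Trans.\ Comput.\ Log.\ 14(2), article~9.
\bibitem{GSZ} P.~Gastin, N.~Sznajder, and M.~Zeitoun (2009): \emph{Distributed synthesis for well-connected architectures}. Formal Methods in System Design 34(3), pp.~215--237.
\bibitem{JTZ} S.~Jacobs, L.~Tentrup, and M.~Zimmermann (2016): \emph{Distributed PROMPT-LTL Synthesis}. GandALF 2016, EPTCS 226, pp.~228--241.
\bibitem{JTZ2} S.~Jacobs, L.~Tentrup, and M.~Zimmermann (2017): \emph{Distributed Synthesis for Parameterized Temporal Logics}. arXiv:1705.08112.
\bibitem{KPV} O.~Kupferman, N.~Piterman, and M.~Y.~Vardi (2009): \emph{From liveness to promptness}. Formal Methods in System Design 34(2), pp.~83--103.
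\bibitem{KV} O.~Kupferman and M.~Y.~Vardi (2001): \emph{Synthesizing Distributed Systems}. LICS 2001, pp.~389--398.
\bibitem{PR} A.~Pnueli and R.~Rosner (1990): \emph{Distributed Reactive Systems Are Hard to Synthesize}. FOCS 1990, pp.~746--757.
\bibitem{SF} S.~Schewe and B.~Finkbeiner (2006): \emph{Synthesis of Asynchronous Systems}. LOPSTR 2006, LNCS 4407, pp.~127--142.
\end{thebibliography}

\end{document}
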